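# Exact rate of convergence of the semi-Lévy driven continuous-time GARCH process

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mohammadi, Rezakhah and Modarresi proved that, under a norm condition, the state of the semi-Lévy driven COGARCH($p,q$) process converges in distribution to a periodically stationary regime. We strengthen the mode of convergence and determine its speed. The driving process may have finite or infinite activity, and its jump laws may be atomic. We assume that its local Lévy measures are dominated by their average $\nu$ over a period, that $\nu$ has a logarithmic moment, and that no jump annihilates the volatility or changes its sign. Whenever a causal periodically stationary solution exists, the convergence holds in total variation. If also the volatility kernel is non-negative and the two characteristic polynomials are coprime, then for the process started at zero the total variation distance is $\exp\{-\rho t+o(t)\}$, where
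$$\rho=\min\Big\{\nu(\mathbb R),\ -\inf_{0\le s\le1}\Psi(s)\Big\}$$
and $\Psi$ is the moment Lyapunov function. In this case no integrable initial value has a smaller exponent, and $\rho$ is also the exact exponent of $\beta$-mixing of the state process.

*AMS 2010 Subject Classification:* 60G51, 60J75, 60F10, 62M10, 91B70.

*Keywords:* continuous-time GARCH process; semi-Lévy process; periodic stationarity; total variation; moment Lyapunov function.

## 1 Introduction

Klüppelberg, Lindner and Maller [14] carried the GARCH(1,1) model over to continuous time. Brockwell, Chadraa and Lindner [6] then defined the COGARCH($p,q$) process by $dG_t=\sqrt{V_t}\,dS_t$, where $S$ is a Lévy process and
$$V_t=\alpha_0+\mathbf a'\mathbf Y_{t-},\qquad d\mathbf Y_t=B\mathbf Y_{t-}\,dt+\mathbf e\,V_t\,d[S,S]^{(d)}_t.\tag{1.1}$$
Here $[S,S]^{(d)}$ is the sum of the squared jumps of $S$. The coefficients are recalled in Section 2.

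To model seasonal activity, Mohammadi, Rezakhah and Modarresi [18, 19] took for $S$ a compound Poisson process that is semi-Lévy in the sense of Maejima and Sato [17]. Its period $\tau$ is divided into seasons, each with its own jump rate and a jump law $F_j$ of finite variance. Their main result [19, Theorem 3.2] assumes that $B$ has distinct eigenvalues, with largest real part $\eta<0$, and that for every $j$
$$\int\log\big(1+\|P^{-1}\mathbf e\mathbf a'P\|_r\,z^2\big)F_j(dz)<-\eta/\bar\lambda.\tag{1.2}$$
Here $P$ diagonalizes $B$, $r\in[1,\infty]$, and $\bar\lambda$ is the mean jump rate. The conclusion is that $\mathbf Y_{t+m\tau}$ converges in distribution as $m\to\infty$ to the unique solution of a fixed point equation. The Lévy analogue is [6, Theorem 3.1]. As observed in [6, Remark 3.4], the theory of Bougerol and Picard [5] allows such norm conditions to be replaced by negativity of a Lyapunov exponent $\gamma$.

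These theorems give neither a stronger mode of convergence nor a rate, although both are needed in statistical work. Such results exist for related models. Fasen [9] and Kevei [13] give mixing and ergodicity bounds for scalar generalized Ornstein–Uhlenbeck processes, a class containing the COGARCH(1,1) volatility. Stelzer and Vestweber [20] prove geometric ergodicity of the multivariate COGARCH(1,1) process, and Bibi and Aknouche [4] treat periodic GARCH in discrete time. These works give upper bounds. We know of no earlier determination of the exact total variation exponent of a COGARCH process, even for $p=q=1$ with Lévy noise.

This paper finds that exponent. Under assumptions (A1)–(A3) of Section 2, the condition $\gamma<0$, which is necessary for convergence in distribution, already gives convergence in total variation. The eigenvalues of $B$ may be repeated and the jumps need not have a density. We prove that the exponent is at least the number $\rho$ of the abstract. When the kernel is non-negative and the characteristic polynomials are coprime, we prove that it equals $\rho$ for the process started at zero. The two terms in $\rho$ reflect two obstacles to convergence: a long stretch without jumps, and a persistent influence of the initial value.

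Several ingredients come from earlier work. Smoothing by variation of jump times appears in Kulik [15] and Benaïm et al. [2]. Bardet et al. [1] use jump times to pass from Wasserstein to total variation bounds. Our splitting of the transition kernel is a quasi-compactness argument in the spirit of Hennion [12]. An infimum over $[0,1]$ of the same kind governs subcritical branching in a random environment [11], and Lund, Meyn and Tweedie [16] obtain sharp rates from stochastic order. Two points are specific to the present problem. Lemma 3.1 shows that $q+1$ jumps almost surely suffice for smoothing, which is why no part of the jump rate is lost. The lower bound then matches the upper bound in every order $(p,q)$.

Section 2 sets up the model. Section 3 states the results, and Section 4 applies them, in particular to the two numerical models of [19]. The proofs are collected in Section 5.

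## 2 Semi-Lévy driven COGARCH process

We describe the driving process in Subsection 2.1 and the state process in Subsection 2.2.

### 2.1 Semi-Lévy process

**Definition 2.1.** The driving process $S$ has independent, $\tau$-periodically stationary increments. Its jumps form a Poisson random measure with intensity $\nu_t(dz)\,dt$, where $\nu_{t+\tau}=\nu_t$ and $\nu_t(\{0\})=0$. Its *averaged Lévy measure* and *jump rate* are
$$\nu=\frac1\tau\int_0^\tau\nu_t\,dt,\qquad\lambda=\nu(\mathbb R).$$

We extend the random measure to negative times and write $x_u=(\Delta S_u)^2$. Throughout we assume:

- **(A1)** $\nu_t(dz)=h(t,z)\nu(dz)$ for a measurable function $h$.
- **(A2)** $0<\int\log(1+z^2)\,\nu(dz)<\infty$.

Thus $0<\lambda\le\infty$. Every Lévy process with jumps and a logarithmic moment is covered. So is every driver of [19] that has jumps: there $\nu_t=\lambda_jF_j$ during a season of length $l_j$, and $\nu=\tau^{-1}\sum_j\lambda_jl_jF_j$ on $\mathbb R\setminus\{0\}$.

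### 2.2 Semi-Lévy driven COGARCH process

**Definition 2.2.** Let $q\ge p\ge1$, $\alpha_0>0$, $\alpha_p\neq0$, $\beta_q\ne0$, and $\alpha_j=0$ for $j>p$. Put
$$B=\begin{pmatrix}0&1&\cdots&0\\ \vdots&&\ddots&\vdots\\0&0&\cdots&1\\-\beta_q&-\beta_{q-1}&\cdots&-\beta_1\end{pmatrix},\qquad\mathbf a=\begin{pmatrix}\alpha_1\\ \vdots\\ \alpha_q\end{pmatrix},\qquad\mathbf e=\begin{pmatrix}0\\ \vdots\\0\\1\end{pmatrix}.$$
The *state process* $\mathbf Y$ and the *volatility* $V$ solve (1.1), with $\mathbf Y_0$ independent of the jumps after time $0$. We write $\mathbf Y^y$ when $\mathbf Y_0=y$. The *kernel* and the *characteristic polynomials* are
$$k(t)=\mathbf a'e^{Bt}\mathbf e,\qquad\alpha(z)=\alpha_1+\dots+\alpha_pz^{p-1},\qquad\beta(z)=z^q+\beta_1z^{q-1}+\dots+\beta_q.$$

A jump of size $z$ multiplies the volatility by $1+\alpha_qz^2$. Our last standing assumption is:

- **(A3)** $1+\alpha_qz^2>0$ for $\nu$-almost every $z$.

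It is automatic if $\alpha_q\ge0$, hence if $p<q$ or $k\ge0$. For the lower bounds only, we also use:

- **(P)** $k(t)\ge0$ for all $t\ge0$, and $\alpha,\beta$ have no common zero.

The first half of (P) is the usual condition for non-negative volatility [6, Theorem 5.1], [19, Theorem 3.5].

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the induced matrix norm.

**Lemma 2.1.** *(a) For $u\le t$ we have $\mathbf Y_t=J_{u,t}\mathbf Y_u+\mathbf K_{u,t}$, where $\mathbf K_{u,t}=\alpha_0\sum_{u<w\le t}x_wJ_{w,t}\mathbf e$ and*
$$J_{u,t}=e^{B(t-u)}+\sum_{n\ge1}\ \sum_{u<u_1<\dots<u_n\le t}\Big(\prod_{i=1}^nx_{u_i}\prod_{i=2}^nk(u_i-u_{i-1})\Big)e^{B(t-u_n)}\mathbf e\mathbf a'e^{B(u_1-u)}.\tag{2.1}$$
*The matrices $J_{u,t}$ are invertible. The pairs $(J,\mathbf K)$ over disjoint intervals are independent, and their laws are invariant under a shift by $\tau$.*

*(b) The suprema of $\|J_{u,t}\|$ and $|\mathbf K_{u,t}|$ over a bounded range of $u\le t$ have finite logarithmic moments. They have finite moments of order $s>0$ if $\int_{|z|>1}|z|^{2s}\nu(dz)<\infty$. If this integral is infinite, then $\mathbb E\|J_{0,n\tau}\|^s=\infty$ for all $n\ge1$.*

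The proof is in P1 of the Appendix.

**Definition 2.3.** The *Lyapunov exponent* and the *moment Lyapunov function* are
$$\gamma=\inf_{n\ge1}\frac{\mathbb E\log\|J_{0,n\tau}\|}{n\tau},\qquad\Psi(s)=\inf_{n\ge1}\frac{\log\mathbb E\|J_{0,n\tau}\|^s}{n\tau}\quad(s\ge0).$$
We set
$$\rho_0=-\inf_{0\le s\le1}\Psi(s),\qquad\rho=\min\{\lambda,\rho_0\}.\tag{2.2}$$

By subadditivity, both infima over $n$ are limits. The function $\Psi$ is convex, $\Psi(0)=0$, and $\Psi(s)\ge s\gamma$ for $s>0$. Also $\Psi>-\infty$, because $\|J\|^q\ge|\det J|$.

For random vectors, $d_{TV}(X,X')=\sup_A|\mathbb P(X\in A)-\mathbb P(X'\in A)|$. The bounded Lipschitz distance $d_{BL}$ is the supremum of $|\mathbb Ef(X)-\mathbb Ef(X')|$ over 1-Lipschitz functions with $|f|\le1$. It metrizes convergence in distribution.

## 3 Convergence to periodic stationarity

We begin with the smoothing property behind the total variation bounds.

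**Lemma 3.1.** *Let $0<r<\lambda$. For $T=\tau,2\tau,\dots$ there are events $E_T$, determined by the jumps in $(0,T]$, such that $\mathbb P(E_T^c)=o(e^{-rT})$ and the measures*
$$\Pi_1(y,\cdot)=\mathbb P(\mathbf Y_T^y\in\cdot\,,\ E_T),\qquad y\in\mathbb R^q,$$
*are absolutely continuous and depend continuously on $y$ in total variation norm.*

The proof is in P2.

The next theorem identifies the range in which there is a limit. It is the criterion of Bougerol and Picard [5], with irreducibility supplied by Lemma 3.1, and we do not claim it as new.

**Theorem 3.2.** *For each $t\ge0$, the equation*
$$\mathbf U^{(t)}\overset d=J_{t,t+\tau}\mathbf U^{(t)}+\mathbf K_{t,t+\tau},\qquad\mathbf U^{(t)}\text{ independent of }(J_{t,t+\tau},\mathbf K_{t,t+\tau}),\tag{3.1}$$
*has a solution if and only if $\gamma<0$. In that case (1.1) has a strictly periodically stationary solution $(\mathbf Y^*,V^*)$, the law of $\mathbf Y_t^*$ is the only solution of (3.1), and $\mathbf Y_t-\mathbf Y_t^*\to0$ almost surely for every $\mathbf Y_0$.*

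The proof is in P3. Its "if" part does not use (A3).

We come to the main result.

**Theorem 3.3.** *Assume (A1)–(A3) and $\gamma<0$.*

*(a) Each $\mathbf Y_t^*$ has a density, and $d_{TV}(\mathbf Y_t,\mathbf Y_t^*)\to0$ for every $\mathbf Y_0$. In particular, $\mathbf Y_{t+m\tau}\to\mathbf U^{(t)}$ in total variation.*

*(b) If $s\in(0,1]$ and $0<r<\min\{\lambda,-\Psi(s)\}$, there is a constant $C$ such that*
$$d_{TV}(\mathbf Y_t,\mathbf Y_t^*)\le C\big(1+\mathbb E|\mathbf Y_0|^s\big)e^{-rt},\qquad t\ge0.\tag{3.2}$$
*Hence $\limsup_{t\to\infty}t^{-1}\log d_{TV}(\mathbf Y_t,\mathbf Y_t^*)\le-\rho$ whenever $\mathbb E|\mathbf Y_0|<\infty$. Moreover, $\rho>0$ if and only if $\int_{|z|>1}|z|^\varepsilon\nu(dz)<\infty$ for some $\varepsilon>0$.*

*(c) If (P) holds and $\mathbf Y_0=0$, then*
$$\lim_{t\to\infty}\frac1t\log d_{TV}(\mathbf Y_t,\mathbf Y_t^*)=-\rho,\qquad\lim_{t\to\infty}\frac1t\log d_{BL}(\mathbf Y_t,\mathbf Y_t^*)=-\rho_0.$$
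*The same limits hold with $V_t,V_t^*$ in place of $\mathbf Y_t,\mathbf Y_t^*$.*

The proof is in P4. Some restriction on $\mathbf Y_0$ is needed in (c), since a stationary start gives distance zero. Under (P), parts (b) and (c) together show that $\rho$ is the largest exponent valid for all integrable initial values.

Since $\mathbf Y^*$ is Markov, its $\beta$-mixing coefficient is
$$\operatorname{mix}(t)=\sup_{u\ge0}\ \mathbb E\sup_A\big|\mathbb P(\mathbf Y^*_{u+t}\in A\mid\mathbf Y_u^*)-\mathbb P(\mathbf Y^*_{u+t}\in A)\big|.$$

**Corollary 3.4.** *If $\gamma<0$, then $\limsup_{t\to\infty}t^{-1}\log\operatorname{mix}(t)\le-\rho$. If also (P) holds, the limit exists and equals $-\rho$.*

The proof is in P5.

For $q\ge2$ we have no closed form for $\Psi$ in general, but $\rho$ can often be evaluated. The *Floquet exponent* of a $\tau$-periodic matrix function $A$ is $\tau^{-1}$ times the logarithm of the spectral radius of $\Phi(\tau)$, where $\dot\Phi=A\Phi$ and $\Phi(0)=I$. Put $m_i(t)=\int z^{2i}\nu_t(dz)$. Let $\chi_i$ be the Floquet exponent of $A_i$, defined when $\int z^{2i}\nu(dz)<\infty$, where
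$$A_1=B+m_1\mathbf e\mathbf a',\qquad A_2=A_1\otimes I+I\otimes A_1+m_2\,(\mathbf e\mathbf a')\otimes(\mathbf e\mathbf a').$$

**Corollary 3.5.** *(a) If $\|e^{Bt}\|=O(e^{\mu t})$ and $|k(t)|\le\kappa e^{\mu t}$ for $t\ge0$, then*
$$\gamma\le\mu+\int\log(1+\kappa z^2)\,\nu(dz),\qquad\Psi(s)\le\mu s+\int\big((1+\kappa z^2)^s-1\big)\nu(dz).\tag{3.3}$$
*Both are equalities if $q=1$, $\kappa=\alpha_1>0$ and $\mu=-\beta_1$.*

*(b) The hypotheses of [19, Theorem 3.2], together with (A3), imply $\gamma<0$ and $\rho>0$. The convergence in that theorem is then exponentially fast in total variation for integrable $\mathbf Y_0$.*

*(c) Assume (P). Then $\Psi(i)=\chi_i$ for $i=1,2$ whenever $\chi_i$ is defined. If $\Psi(s)\le\chi_1$ for some $s>1$, for instance if $\chi_2\le\chi_1$, then $\rho=\min\{\lambda,-\chi_1\}$.*

The proof is in P6.

## 4 Examples

**Example 4.1 (three regimes).** Let $p=q=1$ and $\alpha_1=1$. Let the jumps be $\pm1$, arriving with any periodic intensity of mean one. Then $\Psi(s)=2^s-1-\beta_1s$, and $\gamma<0$ exactly when $\beta_1>\log2$. With $b=\beta_1/\log2$,
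$$\rho=\begin{cases}b\log b-b+1,&\log2<\beta_1\le2\log2,\\ \beta_1-1,&2\log2\le\beta_1\le2,\\1,&\beta_1\ge2.\end{cases}$$
The exponent for convergence in distribution is $\rho_0=\beta_1-1$ for all $\beta_1\ge2\log2$. The two modes of convergence therefore have different speeds when $\beta_1>2$.

**Example 4.2 (the simulated model of [19]).** Here $p=1$, $\alpha_1=0.005$, $\beta(z)=z^3+2.1z^2+6z+0.6$ and $\tau=6.5$. The seasons have lengths $0.5,\,2.5,\,3,\,0.5$ and rates $4,\,10,\,5,\,30$. The jump laws are $N(2,4)$, $N(1.5,2.5)$, $N(2.5,1.5)$, $N(1.75,3)$.

The zeros of $\beta$ are $\eta\in(-0.104,-0.103)$ and $\eta-\sigma\pm i\omega$, where $\sigma>0.894$, $0<\omega<2.2$ and $\sigma^2+\omega^2>5.59$. Thus
$$0\le e^{-\eta t}k(t)=\frac{\alpha_1}\omega\int_0^te^{-\sigma u}\sin\omega u\,du\le\alpha_1\frac{1+e^{-\sigma\pi/\omega}}{\sigma^2+\omega^2}<0.00115,$$
and (P) holds. The moments of $\nu$ of orders $2,4,6$ are below $52.7$, $1440$ and $44000$. So (3.3) gives $\Psi(3)<-0.12$ and $\gamma\le\chi_1<-0.042$.

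On the other hand $\chi_1\ge\eta>-0.104$, by (5.4) below. Since $\lambda=57/6.5$, Corollary 3.5(c) shows that the exact exponent is
$$\rho=-\frac1{6.5}\log\operatorname{spr}\big(e^{0.5A^{(4)}}e^{3A^{(3)}}e^{2.5A^{(2)}}e^{0.5A^{(1)}}\big).$$
Here $\operatorname{spr}$ is the spectral radius, $A^{(j)}=B+c_j\mathbf e\mathbf a'$, and $(c_1,\dots,c_4)=(32,\ 47.5,\ 38.75,\ 181.875)$.

**Example 4.3 (the Dow Jones model of [19]).** Keep $B$ and the seasons. Take $\alpha_1=0.0275$ and centred normal jumps with variances $4,\,2.5,\,1.5,\,3$. Writing $\langle\cdot\rangle$ for the mean over a period, we have $\alpha_1\langle m_1\rangle<0.584$.

We claim that $\chi_1<0$. Otherwise, by continuity, $\chi_1=0$ for some smaller or equal value of $\alpha_1>0$. For that value, $\Phi(\tau)$ preserves the cone $\mathcal C$ of P4. By the Perron–Frobenius theorem for cones [3, Chapter 1], it fixes a non-zero vector of $\mathcal C$. This gives a periodic $f\ge0$ with $\langle f\rangle=1$ and
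$$f'''+2.1f''+6f'+0.6f=\alpha_1m_1f.$$
Multiply by $g=f-1$ and average. Since $2.1(2\pi/6.5)^2>0.6$, Wirtinger's inequality gives
$$\alpha_1\langle m_1g\rangle\le0.6\langle g^2\rangle-2.1\langle g'^2\rangle\le0.$$
Averaging the equation itself now gives $0.6\le\alpha_1\langle m_1\rangle$, a contradiction. Hence $\gamma\le\chi_1<0$, and Theorem 3.3 applies with $\rho\ge\min\{\lambda,-\chi_1\}>0$.

## 5 Appendix

Let $\mathcal N=\{y:\mathbf a'e^{Bw}y=0\text{ for all }w\}$, a $B$-invariant subspace. We use three algebraic facts.

- **(F1)** The vectors $\mathbf e,B\mathbf e,\dots,B^{q-1}\mathbf e$ span $\mathbb R^q$. Hence $f'e^{Bw}\mathbf e\not\equiv0$ for $f\ne0$. In particular $\mathbf e\notin\mathcal N$.
- **(F2)** The operator $\beta(d/dw)$ annihilates $e^{Bw}$ and multiplies constants by $\beta_q\ne0$.
- **(F3)** If $\alpha,\beta$ are coprime, then $\mathcal N=\{0\}$. Otherwise its complexification contains an eigenvector $(1,z,\dots,z^{q-1})'$ of $B$, and then $\alpha(z)=\beta(z)=0$.

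### P1: Proof of Lemma 2.1

**(a)** Iterate the identity
$$\mathbf Y_t=e^{B(t-u)}\mathbf Y_u+\sum_{u<w\le t}x_we^{B(t-w)}\mathbf e\,(\alpha_0+\mathbf a'\mathbf Y_{w-}).$$
The resulting series converge absolutely because $\sum_{u<w\le t}x_w<\infty$. Independence and periodicity are inherited from the jumps. Finally,
$$\det J_{u,t}=e^{-\beta_1(t-u)}\prod_{u<w\le t}(1+\alpha_qx_w)>0$$
by (A3).

**(b)** With $c=\alpha_0+|\mathbf a|$, Gronwall's inequality bounds both $\|J_{u,t}\|$ and $1+|\mathbf K_{u,t}|$ by
$$e^{\|B\|(t-u)}\prod_{u<w\le t}(1+cx_w).$$
The exponential formula for Poisson measures gives the finiteness assertions.

For the last assertion, let $T=n\tau$ and let $J^0$ be built from the jumps with $|z|\le1$. If there is exactly one other jump $(u,z)$ in $(0,T]$, then
$$J_{0,T}=J^0_{0,T}+z^2J^0_{u,T}\mathbf e\mathbf a'J^0_{0,u}.$$
With positive probability, the matrices $J^0_{u,t}$ for $0\le u\le t\le T$ and their inverses are bounded by a fixed constant. This event is independent of the large jumps, and on it $\|J_{0,T}\|\ge c_1z^2-c_2$ with $c_1>0$. ∎

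### P2: Proof of Lemma 3.1

For $x=z^2$ put
$$\theta_x=(1+\alpha_qx)^{-1}>0,\qquad\mu_x=\theta_xx\,\mathbf a'B\mathbf e.$$
The map $x\mapsto\mu_x$ is either identically zero or injective, and $\beta(0)\ne0$. So $\mathcal Z=\{z:\beta(\mu_{z^2})=0\}$ is finite.

If $\lambda<\infty$, call every jump *marked*. If $\lambda=\infty$, mark the jumps with size in $\{|z|>\varepsilon\}\setminus\mathcal Z$, where $\varepsilon$ is so small that this set has $\nu$-measure greater than $r$. Let $E_T$ be the event that $(0,T]$ contains at least $q+1$ marked jumps. Their number is Poisson, so $\mathbb P(E_T^c)=o(e^{-rT})$.

Fix the initial value $y_0$. To a marked jump at time $u$ attach the vector
$$\mathbf w_u=J_{0,u}^{-1}\big((\mathbf a'B\mathbf Y_{u-})\,\mathbf e-V_uB\mathbf e\big).$$
Steps 1–3 show that these vectors span $\mathbb R^q$ almost surely on $E_T$.

*Step 1: two identities that cannot hold.* We have $J_{0,u}^{-1}=J_{0,u-}^{-1}(I-\theta_xx\,\mathbf e\mathbf a')$ with $x=x_u$. Hence, for $f\in\mathbb R^q$,
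$$f'\mathbf w_u=F_x\big((J_{0,u-}^{-1})'f,\ \mathbf Y_{u-}\big),$$
where
$$F_x(\phi,y)=\theta_x(\mathbf a'By)\,\phi'\mathbf e+(\alpha_0+\mathbf a'y)\,\phi'(\mu_x\mathbf e-B\mathbf e).$$
We claim that for $\phi\ne0$,
$$F_x(e^{-B'w}\phi,\ e^{Bw}y)=0\ \text{ for all }w\quad\Longrightarrow\quad y\in\mathcal N\ \text{ and }\ \beta(\mu_x)=0.\tag{5.1}$$

Put $g(w)=\phi'e^{-Bw}\mathbf e$ and $v(w)=\alpha_0+\mathbf a'e^{Bw}y$. These are entire functions of exponential type, and neither vanishes identically, by (F1) and (F2). The hypothesis in (5.1) reads
$$\dot g/g+\theta_x\,\dot v/v+\mu_x=0.$$
At a complex zero of $v$, the left side would have a positive residue. So $v$ has no zeros, and $v(w)=v(0)e^{cw}$ by Hadamard's theorem. Since $\beta(d/dw)v=\beta_q\alpha_0\ne0$, this forces $v\equiv\alpha_0$, that is, $y\in\mathcal N$. Then $g(w)=g(0)e^{-\mu_xw}$. As $\beta(-d/dw)g=0$, we get $\beta(\mu_x)=0$. This proves (5.1).

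Next, for any $y$ and $x>0$,
$$e^{Bw}y+x\,\mathbf e\,(\alpha_0+\mathbf a'e^{Bw}y)\in\mathcal N\ \text{ cannot hold for all }w.\tag{5.2}$$
Indeed, applying $\beta(d/dw)$ would give $x\beta_q\alpha_0\mathbf e\in\mathcal N$, contrary to (F1).

*Step 2: a pathwise principle.* Let $u\mapsto Z_u$ have bounded variation and satisfy $\dot Z_u=\mathcal AZ_u$ almost everywhere, for a constant matrix $\mathcal A$. Let $F$ be a polynomial map. Then, for almost every $u$ with $F(Z_u)=0$, we have $F(e^{\mathcal Aw}Z_u)=0$ for all $w$.

To see this, let $F^{(j)}(Z)$ be the $j$th derivative of $F(e^{\mathcal Aw}Z)$ at $w=0$. The function $F^{(j)}(Z_u)$ has derivative $F^{(j+1)}(Z_u)$ almost everywhere. A derivative vanishes at every non-isolated zero at which it exists. By induction, all the $F^{(j)}(Z_u)$ vanish almost everywhere on $\{u:F(Z_u)=0\}$, and analyticity finishes the argument.

The paths $\mathbf Y_u$ and $J_{0,u}^{-1}$ have bounded variation on $[0,T]$. A pure jump function has derivative zero almost everywhere, so their derivatives are $B\mathbf Y_u$ and $-J_{0,u}^{-1}B$ almost everywhere. The principle thus applies to $Z_u=((J_{0,u}^{-1})'f,\mathbf Y_u)$ for every $f$.

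*Step 3: the span grows.* Let $W_u$ be the span of the vectors attached to the marked jumps in $(0,u)$. While $W_u\ne\mathbb R^q$, let $f_u$ be the first non-zero column of the orthogonal projection onto $W_u^\perp$. This process is predictable and takes finitely many values along each path.

By Steps 1 and 2, along each path and for each $z$, the following two sets of times $u$ are Lebesgue null:

1. the times with $W_u\ne\mathbb R^q$ and $F_{z^2}((J_{0,u-}^{-1})'f_u,\mathbf Y_{u-})=0$, excluding those at which both $\mathbf Y_{u-}\in\mathcal N$ and $z\in\mathcal Z$;
2. the times with $\mathbf Y_{u-}+z^2\mathbf eV_u\in\mathcal N$.

By (A1) and the compensation formula, almost surely no marked jump $(u,z)$ has $u$ in either set.

If $\lambda=\infty$, no marked size lies in $\mathcal Z$. If $\lambda<\infty$, every jump lands outside $\mathcal N$, and the state stays outside $\mathcal N$ until the next jump. In both cases every marked jump, except possibly the first, has $f_u'\mathbf w_u\ne0$ as long as $W_u\ne\mathbb R^q$. So $q+1$ marked jumps produce a spanning set.

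*Step 4: a change of variables.* We use the following classical fact, of the kind treated in [7]. Let $H_j\to H$ locally in $C^1(\mathbb R^n;\mathbb R^q)$. Let $\pi$ be a finite absolutely continuous measure, and suppose $DH$ has rank $q$ $\pi$-almost everywhere. Then $\pi\circ H^{-1}$ is absolutely continuous, and $\pi\circ H_j^{-1}\to\pi\circ H^{-1}$ in total variation.

Here is the proof. By $L^1$ approximation and a partition of unity, we may take the density of $\pi$ continuous and compactly supported in a small ball on which the rank is $q$. Append $n-q$ coordinate functions so that $H$, and $H_j$ for large $j$, become diffeomorphisms on that ball. The image densities then converge wherever the limiting density is positive. Apply Scheffé's lemma and project onto the first $q$ coordinates.

*Step 5: conclusion.* Condition on the unmarked jumps, on the number $n\ge q+1$ of marked jumps, and on their sizes $z_1,\dots,z_n$, listed in random order. By (A1), the vector of their times $(u_1,\dots,u_n)$ has an absolutely continuous law $\pi$.

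Let a tilde denote removal of the $i$th marked jump. For all but countably many $u_i$,
$$\mathbf Y_T=\tilde{\mathbf Y}_T+z_i^2\,\tilde J_{0,T}\tilde J_{0,u_i}^{-1}\,\mathbf e\,(\alpha_0+\mathbf a'\tilde{\mathbf Y}_{u_i}).$$
The right side has bounded variation in $u_i$, with derivative $z_i^2J_{0,T}\mathbf w_{u_i}$ almost everywhere. This holds for every initial value. So the measurable map $(u_1,\dots,u_n)\mapsto(J_{0,T},\mathbf K_{0,T})$ has approximate partial derivatives almost everywhere.

By Whitney's theorem [21, Theorem 1], a measurable map on a bounded set with this property agrees with a $C^1$ map outside a set of arbitrarily small Lebesgue measure. Choose such a map $(\hat J,\hat{\mathbf K})$, agreeing with $(J_{0,T},\mathbf K_{0,T})$ on a set $A$ with $\pi(A^c)<\varepsilon'$. The partial derivatives of the two maps agree almost everywhere on $A$.

By Step 3, for almost every value of the conditioning, $\hat Jy_0+\hat{\mathbf K}$ has rank $q$ at $\pi$-almost every point of $A$. If $y_j\to y_0$, then $\hat Jy_j+\hat{\mathbf K}\to\hat Jy_0+\hat{\mathbf K}$ locally in $C^1$. Apply Step 4 to the restriction of $\pi$ to $A$, and let $\varepsilon'\to0$. The conditional law of $\mathbf Y_T^{y_0}$ is therefore absolutely continuous, and it is the total variation limit of the conditional laws of $\mathbf Y_T^{y_j}$. Dominated convergence removes the conditioning. ∎

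### P3: Proof of Theorem 3.2

Let $\gamma<0$. By the Furstenberg–Kesten theorem [10], both $(n\tau)^{-1}\log\|J_{0,n\tau}\|$ and $(n\tau)^{-1}\log\|J_{-n\tau,0}\|$ converge almost surely to $\gamma$. By Lemma 2.1(b) and the Borel–Cantelli lemma, the suprema of $\|J\|$ and $|\mathbf K|$ within the $n$th period grow subexponentially. Hence $J_{u,t}\to0$ as $t\to\infty$, and
$$\mathbf Y_0^*=\sum_{n\ge0}J_{-n\tau,0}\,\mathbf K_{-(n+1)\tau,-n\tau}\tag{5.3}$$
converges almost surely.

Put $\mathbf Y_t^*=J_{0,t}\mathbf Y_0^*+\mathbf K_{0,t}$. Shifting the jumps by $\tau$ shifts this process by $\tau$. So it is strictly periodically stationary, and $\mathbf Y_t^*$ solves (3.1). Two solutions of (1.1) differ at time $t$ by $J_{u,t}$ times their difference at time $u$. This gives both the convergence and the uniqueness.

Conversely, a solution of (3.1), propagated to a multiple of $\tau$, is an invariant law for the map $y\mapsto J_{0,\tau}y+\mathbf K_{0,\tau}$. It therefore defines a nonanticipative strictly stationary solution of the corresponding i.i.d. recursion. By [5, Theorem 2.5], the existence of such a solution forces a negative Lyapunov exponent, provided that the coefficients have finite logarithmic moments and no proper affine subspace is almost surely invariant. Lemma 2.1(b) gives the moments. An invariant affine subspace would carry the law of $\mathbf Y_T^y$ for each of its points $y$, so it is $\mathbb R^q$ by Lemma 3.1. ∎

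### P4: Proof of Theorem 3.3

For $T=n\tau$, let $\Pi(y,\cdot)$ be the law of $\mathbf Y_T^y$, and put $\Pi_0=\Pi-\Pi_1$. By the Markov property, $d_{TV}(\mathbf Y_t,\mathbf Y_t^*)$ is non-increasing in $t$.

**Proof of (a).** The law of $\mathbf Y_0^*$ is $\Pi$-invariant. Its singular part therefore has mass at most $\mathbb P(E_T^c)$, which tends to zero. So $\mathbf Y_0^*$ has a density, and so does $\mathbf Y_t^*$, because $J_{0,t}$ is invertible and $(J_{0,t},\mathbf K_{0,t})$ is independent of $\mathbf Y_0^*$. Moreover,
$$d_{TV}(\mathbf Y_{m\tau+T},\mathbf Y^*_{m\tau+T})\le\mathbb P(E_T^c)+\mathbb E\sup_A\big|\Pi_1(\mathbf Y_{m\tau},A)-\Pi_1(\mathbf Y^*_{m\tau},A)\big|.$$
The law of $\mathbf Y^*_{m\tau}$ does not depend on $m$, the difference $\mathbf Y_{m\tau}-\mathbf Y^*_{m\tau}$ tends to zero, and $\Pi_1$ is uniformly continuous on compact sets. So the last term tends to zero as $m\to\infty$. Now let $T\to\infty$.

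**Proof of (b).** Take $T=n\tau$ so large that, with $\delta=e^{-rT}/4$,
$$\mathbb P(E_T^c)\le\delta,\qquad\mathbb E\|J_{0,T}\|^s\le\delta.$$
By Lemma 2.1(b), $\mathbb E|\mathbf K_{0,T}|^s<\infty$. Grouping (5.3) into blocks of length $T$ gives $\mathbb E|\mathbf Y_0^*|^s<\infty$.

Choose $\varepsilon>0$ with $\varepsilon\,\mathbb E|\mathbf K_{0,T}|^s\le\delta$. Put $w(y)=1+\varepsilon|y|^s$, and $\|\pi\|_w=\int w\,d|\pi|$ for signed measures $\pi$. Since $s\le1$,
$$\Pi_0w(y)\le2\delta+\delta\varepsilon|y|^s\le2\delta w(y),\qquad\Pi w(y)\le1+\delta+\delta\varepsilon|y|^s.$$
In particular, $\Pi w\le2\delta w$ outside some ball $\{|y|\le R\}$.

The variables $w(\mathbf Y_T^y)$ are uniformly integrable for bounded $y$. So by Lemma 3.1, $\Pi_1(y,\cdot)$ is continuous in $y$ for the norm $\|\cdot\|_w$. Hence there are finitely many points $y_i$ and Lipschitz functions $\varphi_i\ge0$ with the following properties:

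- $\sum_i\varphi_i\le1$, with equality on $\{|y|\le R\}$;
- $\|\Pi_1(y,\cdot)-\Pi_1(y_i,\cdot)\|_w\le\delta$ whenever $\varphi_i(y)>0$.

Define $H(y,\cdot)=\sum_i\varphi_i(y)\Pi_1(y_i,\cdot)$ and $Q=\Pi-H$. Then
$$Q(y,\cdot)=\sum_i\varphi_i(y)\big[\Pi_0(y,\cdot)+\Pi_1(y,\cdot)-\Pi_1(y_i,\cdot)\big]+\Big(1-\sum_i\varphi_i(y)\Big)\Pi(y,\cdot),$$
so $\|Q(y,\cdot)\|_w\le3\delta w(y)$ for all $y$.

Let $|f|\le1$. Then $|Q^jf|\le(3\delta)^jw$. The function $HQ^jf$ is a linear combination of the $\varphi_i$ with coefficients of order $(3\delta)^j$. It is therefore $s$-Hölder with constant at most $C(3\delta)^j$. If $g$ is $s$-Hölder with constant $L$, then
$$|\Pi^jg(y)-\Pi^jg(y')|\le L\,\mathbb E\|J_{0,jT}\|^s\,|y-y'|^s\le L\delta^j|y-y'|^s.$$
The telescoping identity $\Pi^m=Q^m+\sum_{j=0}^{m-1}\Pi^jHQ^{m-1-j}$ now gives
$$|\Pi^mf(y)-\Pi^mf(y')|\le C(m+1)(3\delta)^m\big(1+|y|^s+|y'|^s\big).$$
Since $(m+1)(3/4)^m$ is bounded, integrating over $y$ and $y'$ proves (3.2) at the times $mT$. Monotonicity extends it to all $t$. Optimizing over $r$ and $s$ gives the bound on the upper limit, which is trivial if $\rho=0$.

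If $\nu$ has no power moment at infinity, then $\Psi(s)=\infty$ for $s>0$ by Lemma 2.1(b), so $\rho=0$. Otherwise choose $n$ with $\mathbb E\log\|J_{0,n\tau}\|<0$. Then $\mathbb E\|J_{0,n\tau}\|^s<1$ for small $s>0$, so $\rho>0$.

**Proof of (c).** The upper bound for $d_{TV}$ is part (b). If $\Psi(s)<0$ and $s\le1$, then
$$d_{BL}(\mathbf Y_t,\mathbf Y_t^*)\le2\,\mathbb E\|J_{0,t}\|^s\,\mathbb E|\mathbf Y_0^*|^s,$$
which gives the upper bound for $d_{BL}$. Both bounds pass to $V_t$, which equals $\alpha_0+\mathbf a'\mathbf Y_t$ almost surely. It remains to prove the lower bounds for $V_t$.

*Step 1: absence of jumps.* Let $\lambda<\infty$. With probability at least $e^{-\lambda(t+\tau)}$ there is no jump in $(0,t]$, and then $V_t=\alpha_0$. By (a), $V_t^*$ has no atom. Hence $d_{TV}(V_t,V_t^*)\ge e^{-\lambda(t+\tau)}$.

*Step 2: an invariant cone.* Let
$$\mathcal C=\{y:\mathbf a'e^{Bw}y\ge0\text{ for all }w\ge0\},$$
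and write $y\preceq y'$ if $y'-y\in\mathcal C$. This closed convex cone contains no line, by (F3). It contains $e^{Bw}\mathbf e$ for $w\ge0$, so it has interior points, by (F1). It is preserved by $\mathbf e\mathbf a'$ and by $e^{Bw}$ for $w\ge0$. By Lemma 2.1 and (5.3), the vectors $\mathbf K_{u,t}$ and $\mathbf Y_0^*$ lie in $\mathcal C$, and for $y\in\mathcal C$,
$$J_{u,t}y\succeq e^{B(t-u)}y+\sum_{u<w\le t}x_w\big(\mathbf a'e^{B(w-u)}y\big)e^{B(t-w)}\mathbf e\succeq e^{B(t-u)}y\succeq0.\tag{5.4}$$

Fix $\mathbf v$ in the interior of $\mathcal C$ and $\ell$ in the interior of the dual cone $\mathcal C^*$. On $\mathcal C$, $\ell'y$ is comparable to $|y|$. There is also $c_0\in(0,1)$ such that
$$c_0\|J\|\le\ell'J\mathbf v\le c_0^{-1}\|J\|\quad\text{whenever }J\mathcal C\subset\mathcal C.\tag{5.5}$$
For the first inequality, note that $\mathbf v\pm y\in\mathcal C$ for small $|y|$, and that $2|Jy|\le|J(\mathbf v+y)|+|J(\mathbf v-y)|$.

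There is an integer $N$ such that no non-zero solution of $\beta(d/dw)g=0$ has more than $N$ zeros in $[0,\tau]$. Otherwise, by Rolle's theorem, a limit of normalized solutions would have a zero of order $q$. Suppose $(0,\tau]$ contains more than $2N$ jumps, an event of positive probability. Then (5.4), (F1) and (F3) give $f'J_{0,\tau}y>0$ for all non-zero $f\in\mathcal C^*$ and $y\in\mathcal C$.

By compactness, there is therefore a constant $b\ge1$ for which the event
$$b^{-1}(\ell'y)\mathbf v\preceq J_{0,\tau}y\preceq b(\ell'y)\mathbf v\ \ \text{for all }y\in\mathcal C,\qquad\mathbf K_{0,\tau}\preceq b\mathbf v\tag{5.6}$$
has probability $p_0>0$. Call a period *good* if the corresponding event occurs.

*Step 3: reduction to a random walk.* For $T=n\tau$ put $\zeta=b\,\ell'J_{0,T}\mathbf v$. By (5.4), $\zeta$ is bounded below by a positive constant. Since $\gamma<0$, (5.5) gives $\mathbb E\log\zeta<0$ for all large $T$. Fix such a $T$. By (5.5) and the definition of $\Psi$,
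$$\mathbb E\zeta^s\ge c_0e^{-\rho_0T},\qquad0\le s\le1.$$

Put $A_M=\{\zeta\le M,\ \ell'\mathbf K_{0,T}\le M\}$ and $\Gamma_M(s)=p_0\,\mathbb E[\zeta^s;A_M]$. These functions are smooth and convex, and they increase to $p_0\mathbb E\zeta^s$ as $M\to\infty$. By compactness of $[0,1]$, we can fix $M$ with $\Gamma_M'(0)<0$ and $\Gamma_M\ge\frac12p_0c_0e^{-\rho_0T}$ on $[0,1]$. By convexity,
$$\inf_{s\le1}\Gamma_M(s)\ge\tfrac12p_0c_0e^{-\rho_0T}.\tag{5.7}$$

Divide the time after $\tau$ into blocks of length $T+\tau$. Let $\zeta_i$ be the copy of $\zeta$ formed from the first $T$ time units of block $i$. Call the block *regular* if the copy of $A_M$ occurs there and the last period of the block is good. Let $R_m$ be the event that the first $m$ blocks are regular, and put $D_m=\zeta_1\cdots\zeta_m$.

Cramér's theorem for half-lines [8, Section 2.2] states that bounded i.i.d. variables $X_i$ satisfy
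$$\mathbb P(X_1+\dots+X_m\le0)^{1/m}\to\inf_{\theta\le0}\mathbb Ee^{\theta X_1}.$$
Apply it to $X_i=\log\zeta_i$, under the law proportional to $\zeta\mathbf 1_{A_M}\,d\mathbb P$. This gives
$$\mathbb E[D_m;\ R_m,\ D_m\le1]^{1/m}\to\inf_{s\le1}\Gamma_M(s).\tag{5.8}$$

Let $R_m'$ be the part of $R_m$ on which $\zeta_j\zeta_{j+1}\cdots\zeta_m\le1$ for every $j\le m$. We use the cycle lemma. If real numbers have a non-positive sum, the cyclic shift starting just after their largest partial sum has only non-positive partial sums. Apply this to $\log\zeta_m,\dots,\log\zeta_1$. Since the blocks are i.i.d.,
$$\mathbb E[D_m;R_m']\ge m^{-1}\,\mathbb E[D_m;\ R_m,\ D_m\le1].\tag{5.9}$$

*Step 4: separation of ordered solutions.* Let $0\preceq y\preceq y'$, and drive $\mathbf Y^y$ and $\mathbf Y^{y'}$ by the same jumps. Then $0\preceq\mathbf Y^y_t\preceq\mathbf Y_t^{y'}$ at all times. By (5.6), a regular block $i$ acts as follows:

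- a bound $\mathbf Y^y\preceq\sigma\mathbf v$ becomes $\mathbf Y^y\preceq(\zeta_i\sigma+b(M+1))\mathbf v$;
- a bound $\mathbf Y^{y'}-\mathbf Y^y\succeq\sigma\mathbf v$ becomes $\mathbf Y^{y'}-\mathbf Y^y\succeq b^{-2}\zeta_i\sigma\mathbf v$.

Write $t=\tau+m(T+\tau)+u$ with $0\le u<T+\tau$. Consider the event on which the first period is good, $R_m'$ occurs, and the pair $(J,\mathbf K)$ of the final interval of length $u$ is bounded by a fixed constant. Choose this constant so that the last requirement has probability at least $1/2$ for every $u$. The three requirements are independent.

The vector $e^{Bu}\mathbf v$ is interior to $\mathcal C$, so $\mathbf a'e^{Bu}\mathbf v$ is bounded below by a positive constant for $0\le u\le T+\tau$. Using (5.4) on the final interval, we obtain on this event
$$0\le\mathbf a'\mathbf Y_t^y\le C(m+1)(1+|y'|),\qquad\mathbf a'\big(\mathbf Y_t^{y'}-\mathbf Y_t^y\big)\ge c\,|y'-y|\,b^{-2m}D_m.$$
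The positive constants $c$ and $C$ do not depend on $t$, $y$ or $y'$.

Let $\varphi(x)=x^+/(1+x^+)$. This function is non-decreasing and 1-Lipschitz, with values in $[0,1]$. For $x,d\ge0$,
$$\varphi(x+d)-\varphi(x)=\frac{d}{(1+x)(1+x+d)}.$$
On our event $b^{-2m}D_m\le1$, and $|y'-y|\le C|y'|$. Off the event, $\varphi(\mathbf a'\mathbf Y_t^{y'})\ge\varphi(\mathbf a'\mathbf Y_t^y)$. Therefore
$$\mathbb E\varphi(\mathbf a'\mathbf Y_t^{y'})-\mathbb E\varphi(\mathbf a'\mathbf Y_t^y)\ge\frac{c\,|y'-y|}{(1+|y'|)^2}\cdot\frac{b^{-2m}}{(m+1)^2}\,\mathbb E[D_m;R_m'].$$
By (5.7)–(5.9), the exponential growth rate in $t$ of the right side is at least
$$\frac{\log(p_0c_0/(2b^2))-\rho_0T}{T+\tau}.$$

The constants $p_0$, $c_0$ and $b$ do not depend on $T$, which may be taken arbitrarily large. Hence for every $\varepsilon>0$ there are $c>0$ and $t_0$ such that, for all $0\preceq y\preceq y'$ and $t\ge t_0$,
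$$\mathbb E\varphi(\mathbf a'\mathbf Y_t^{y'})-\mathbb E\varphi(\mathbf a'\mathbf Y_t^y)\ge\frac{c\,|y'-y|}{(1+|y'|)^2}\,e^{-(\rho_0+\varepsilon)t}.\tag{5.10}$$

Take $y=0$ and integrate $y'$ against the law of $\mathbf Y_0^*$, which is carried by $\mathcal C\setminus\{0\}$. Both $d_{BL}(V_t,V_t^*)$ and $d_{TV}(V_t,V_t^*)$ are then at least $c'e^{-(\rho_0+\varepsilon)t}$ for $t\ge t_0$, with $c'>0$. Together with Step 1, this proves (c). ∎

### P5: Proof of Corollary 3.4

Let $\operatorname{mix}_0(t)$ be the term with $u=0$ in the definition of $\operatorname{mix}(t)$. It is non-increasing in $t$. Conditioning instead at the first multiple of $\tau$ after $u$ can only increase the expected distance, by the Markov property. Hence, for $t\ge\tau$,
$$\operatorname{mix}_0(t)\le\operatorname{mix}(t)\le\operatorname{mix}_0(t-\tau).$$
The upper bound follows by applying (3.2) with $\mathbf Y_0=y$ and integrating against the law of $\mathbf Y_0^*$, which has a moment of order $s$.

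Now assume (P). If $\lambda<\infty$, the law of $\mathbf Y_t^y$ has an atom of mass at least $e^{-\lambda(t+\tau)}$, whereas $\mathbf Y_t^*$ has none. So $\operatorname{mix}_0(t)\ge e^{-\lambda(t+\tau)}$.

Next, let $U,U'$ be independent copies of $\mathbf Y_0^*$, with density $g$. The density of $U'-U$ dominates the autocorrelation of $\min\{g,1\}$, which is continuous and positive at the origin. Since $\mathcal C$ is a cone with interior points, $\mathbb P(U'-U\in\mathcal C\setminus\{0\})>0$. By the triangle inequality,
$$2\operatorname{mix}_0(t)\ge\iint d_{TV}(\mathbf Y_t^y,\mathbf Y_t^{y'})\,g(y)g(y')\,dy\,dy'.$$
By (5.10), the right side is at least $c\,e^{-(\rho_0+\varepsilon)t}$ for large $t$. ∎

### P6: Proof of Corollary 3.5

**(a)** A term of (2.1) involving $n$ jumps has norm at most $Ce^{\mu(t-u)}\prod_{i=1}^n(\kappa x_{u_i})$, with $C$ independent of $n$. Summing,
$$\|J_{0,t}\|\le Ce^{\mu t}\prod_{0<w\le t}(1+\kappa x_w).$$
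The compensation and exponential formulas give (3.3). In the stated case with $q=1$, this bound is an equality with $C=1$.

**(b)** Put $\phi=P^{-1}\mathbf e$ and $\psi=P'\mathbf a$, and let $r^*$ be the exponent conjugate to $r$. By Hölder's inequality,
$$|k(t)|\le e^{\eta t}\sum_i|\phi_i\psi_i|\le e^{\eta t}\|\phi\|_r\|\psi\|_{r^*}=e^{\eta t}\|P^{-1}\mathbf e\mathbf a'P\|_r.$$
So (a) applies with $\mu=\eta$ and $\kappa=\|P^{-1}\mathbf e\mathbf a'P\|_r$. Multiply (1.2) by $\lambda_jl_j/\tau$ and sum over $j$. This gives $\int\log(1+\kappa z^2)\nu(dz)<-\eta$, so $\gamma<0$. The $F_j$ have finite variance, so $\rho>0$ by Theorem 3.3(b).

**(c)** By the compensation formula, $\mathbb EJ_{0,t}$ and $\mathbb E(J_{0,t}\otimes J_{0,t})$ are the fundamental matrices of $A_1$ and $A_2$. By (5.5), $\mathbb E\|J_{0,t}\|$ is comparable to $\|\mathbb EJ_{0,t}\|$. Also $\mathbb E\|J_{0,t}\|^2$ is comparable to $\|\mathbb E(J_{0,t}\otimes J_{0,t})\|$, because the mean square of every entry of $J_{0,t}$ is an entry of this matrix. The spectral radius formula gives $\Psi(i)=\chi_i$.

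If $\Psi(s)\le\Psi(1)$ for some $s>1$, convexity gives $\Psi\ge\Psi(1)$ on $[0,1]$. Hence $\rho_0=-\chi_1$. ∎

## References

[1] J.-B. Bardet, A. Christen, A. Guillin, F. Malrieu and P.-A. Zitt, Total variation estimates for the TCP process, *Electron. J. Probab.* 18 (2013), no. 10.

[2] M. Benaïm, S. Le Borgne, F. Malrieu and P.-A. Zitt, Qualitative properties of certain piecewise deterministic Markov processes, *Ann. Inst. H. Poincaré Probab. Statist.* 51 (2015), 1040–1075.

[3] A. Berman and R. J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*, SIAM, 1994.

[4] A. Bibi and A. Aknouche, On some probabilistic properties of periodic GARCH processes, arXiv:0709.2983.

[5] P. Bougerol and N. Picard, Strict stationarity of generalized autoregressive processes, *Ann. Probab.* 20 (1992), 1714–1730.

[6] P. Brockwell, E. Chadraa and A. Lindner, Continuous-time GARCH processes, *Ann. Appl. Probab.* 16 (2006), 790–826.

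[7] Yu. A. Davydov, M. A. Lifshits and N. V. Smorodina, *Local Properties of Distributions of Stochastic Functionals*, American Mathematical Society, 1998.

[8] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed., Springer, 1998.

[9] V. Fasen, Asymptotic results for sample autocovariance functions and extremes of integrated generalized Ornstein–Uhlenbeck processes, *Bernoulli* 16 (2010), 51–79.

[10] H. Furstenberg and H. Kesten, Products of random matrices, *Ann. Math. Statist.* 31 (1960), 457–469.

[11] J. Geiger, G. Kersting and V. A. Vatutin, Limit theorems for subcritical branching processes in random environment, *Ann. Inst. H. Poincaré Probab. Statist.* 39 (2003), 593–620.

[12] H. Hennion, Sur un théorème spectral et son application aux noyaux lipchitziens, *Proc. Amer. Math. Soc.* 118 (1993), 627–634.

[13] P. Kevei, Ergodic properties of generalized Ornstein–Uhlenbeck processes, *Stochastic Process. Appl.* 128 (2018), 156–181.

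[14] C. Klüppelberg, A. Lindner and R. Maller, A continuous-time GARCH process driven by a Lévy process: stationarity and second-order behaviour, *J. Appl. Probab.* 41 (2004), 601–622.

[15] A. M. Kulik, Exponential ergodicity of the solutions to SDE's with a jump noise, *Stochastic Process. Appl.* 119 (2009), 602–632.

[16] R. B. Lund, S. P. Meyn and R. L. Tweedie, Computable exponential convergence rates for stochastically ordered Markov processes, *Ann. Appl. Probab.* 6 (1996), 218–237.

[17] M. Maejima and K. Sato, Semi-Lévy processes, semi-selfsimilar additive processes, and semi-stationary Ornstein–Uhlenbeck type processes, *J. Math. Kyoto Univ.* 43 (2003), 609–639.

[18] M. Mohammadi, S. Rezakhah and N. Modarresi, Continuous-time GARCH process driven by semi-Lévy process, arXiv:1803.00733.

[19] M. Mohammadi, S. Rezakhah and N. Modarresi, Semi-Lévy driven continuous-time GARCH process, arXiv:1812.10777.

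[20] R. Stelzer and J. Vestweber, Geometric ergodicity of the multivariate COGARCH(1,1) process, arXiv:1701.07859.

[21] H. Whitney, On totally differentiable and smooth functions, *Pacific J. Math.* 1 (1951), 143–159.
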